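# RUNNING TIME VERSUS FAILURE PROBABILITY IN GLOBAL OPTIMIZATION OF MINIMAX CONCAVE PENALIZED MODELS, WITH SHARP THRESHOLDS FOR LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernandez, Lee, Tong and Liu showed that generalized linear models with the minimax concave penalty (MCP) can be globally optimized in polynomial time with high probability. We ask how small the failure probability can be made. We keep their assumptions on the link, the noise and the penalty, with restricted eigenvalue constant $r$ and strong, polynomially bounded signals. The sparsity $s$ grows, with $s\ln p=o(\Lambda)$, where $\Lambda$ is the penalty per variable in units of the noise. We show that failure probability $e^{-E\Lambda}$ is attainable in polynomial time for every fixed $E$, whereas arguments through the oracle solution cannot pass $E=1$. For linear regression we find explicit thresholds $E_k(r)$, equal to $k/(1-r)$ when $r\le1/2$. Strictly between $E_k(r)$ and $E_{k+1}(r)$, the best power of $p$ in the running time of an approximation scheme equals the time exponent of finding the shortest sum of $k$ vectors from $k$ lists. This identity needs no complexity hypothesis. For every link with a Lipschitz second derivative, no single polynomial-time scheme attains all $E$, under a randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$.

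**Keywords.** Error exponent; Fine-grained complexity; Generalized linear model; Minimax concave penalty; Restricted eigenvalue.

## 1. Introduction

This paper studies the reliability of polynomial-time schemes for a nonconvex learning problem. Consider a fixed design $X\in\mathbb R^{n\times p}$ with rows $x_i^\intercal$, and responses $y_i=\psi'(x_i^\intercal\beta^{true})+W_i$, where $\beta^{true}$ has $s$ nonzero entries. The MCP-penalized generalized linear model (GLM) is

$$\min_\beta\Big[\mathscr Q(\beta):=\mathscr L(\beta)+\sum_{j=1}^pP_\lambda(|\beta_j|)\Big],\qquad \mathscr L(\beta)=\frac1n\sum_{i=1}^n[\psi(x_i^\intercal\beta)-y_ix_i^\intercal\beta],\tag{1.1}$$

with $P_\lambda(t)=\int_0^t(\lambda-u/a)_+\,du$. The problem is strongly NP-hard [3]. Nevertheless, Hernandez, Lee, Tong and Liu [10] proved that, under a restricted eigenvalue (RE) condition and a strong signal, local methods started at the Lasso find its global solution with high probability. They call these methods fully polynomial-time randomized approximation schemes (FPRAS).

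The failure probability of a classical FPRAS can be reduced to $\delta$ by $O(\ln(1/\delta))$ repetitions. In [10] the randomness lies in the data, so repetition does not help. Our question is how much reliability additional computation can buy. The natural scale is

$$\mu:=P_\lambda(a\lambda)=a\lambda^2/2,\qquad \Lambda:=nb_l\mu/\sigma^2,$$

where $b_l$ is the lower bound on $\psi''$ and $\sigma$ is the noise level. For a tuning exponent $\gamma\in(0,1)$, the failure bound in [10, Corollary 3.1] is $\exp(-\Theta(n^{\gamma/2}\ln p))$, while $\Lambda\asymp n^{1-\gamma/2}\ln p$.

Under the assumptions of Section 2, we attain $e^{-E\Lambda}$ in polynomial time for every fixed $E$. For linear regression we identify the best power of $p$ in the running time as a step function of $E$. Its breakpoints are explicit, and its values are the time exponents of a basic search problem. For other links with Lipschitz $\psi''$ we obtain upper and lower bounds. Under a parameterized hardness hypothesis, these show that $\Lambda$ is the right scale for polynomial time.

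Earlier positive results identify a local or global solution with the oracle solution, the fit on the true support [4, 5, 14, 18]. That route cannot give a failure probability below $e^{-(1+o(1))\Lambda}$, because the oracle solution can be suboptimal this often (Remark 3.1). Earlier lower bounds for sparse regression include [3, 6, 8, 13, 19]. They do not address the setting of [10], in which typical data are easy, and to our knowledge they do not relate running time to failure probability.

Two works are closest to our lower bound. Gupte and Vaikuntanathan [9] gave conditional evidence that exhaustive search is optimal for $k$-sparse regression on worst-case inputs. We borrow their idea of making a sparse solution select one item from each of $k$ lists. We also use the splitting of Max-Cut into lists due to Williams [17]. Here, however, the design must satisfy RE, the true coefficients may be disclosed, and only a large deviation of the noise can activate the hard instance. Our main new step is to find the least noise energy that does so, and to prove that forward selection handles every smaller energy.

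Section 2 gives the assumptions, Section 3 the results, Section 4 some numerical values, and Section 5 our conclusions. All proofs are in the appendix.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_0$ for the Euclidean norm, the $\ell_1$-norm and the number of nonzero entries. The true support is $\mathscr S$, and $X_j$ is column $j$ of $X$. *Linear regression* means $\psi(t)=t^2/2$ and $b_l=b_u=1$.

## 2. Setups, Preliminaries, and Assumptions

2.1. **Setups and assumptions.** Fix the link $\psi$ and rational constants $b_l,b_u,a,\sigma>0$, $r\in(0,1)$ and $c_0\ge1$. Put $\kappa=b_u/b_l$. A sequence of models is *admissible* if the following hold.

(A1) $b_l\le\psi''\le b_u$ on $\mathbb R$, $\|X_j\|^2\le n$ for all $j$, and $ab_u<1$.

(A2) $\mathbb P[|\langle W,v\rangle|\ge t]\le2\exp(-t^2/2\sigma^2)$ for all unit vectors $v$ and all $t>0$.

(A3) $\|X\delta\|^2/n\ge r\|\delta\|^2$ whenever $\|\delta_{J^c}\|_1\le3\|\delta_J\|_1$ for some $J$ with $|J|=s$.

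(A4) Along the sequence, $s\to\infty$, $s\ln p=o(\Lambda)$, $\min_{j\in\mathscr S}|\beta_j^{true}|/\lambda\to\infty$, and $\|\beta^{true}\|_1\le n^{c_0}$.

**Remark 2.1.** After rescaling the columns, (A1)–(A3) are the link, noise and RE assumptions of [10], with the domain of the link equal to $\mathbb R$. For fixed $\gamma\in(0,1)$, the conditions of [10, Corollary 3.1] give $\Lambda/(s\ln p)\gtrsim\sqrt n$ and $\min_{\mathscr S}|\beta_j^{true}|/\lambda\gtrsim\sqrt s$. They therefore imply (A4) when $s\to\infty$ and the coefficients are polynomially bounded. The last bound is used only to count operations.

2.2. **Preliminaries on failure exponents.** A *scheme* is a randomized algorithm that receives $X,y,\lambda,s$ and an accuracy $\varepsilon\in(0,1)$, and returns some $\hat\beta$. Its input and output numbers have $(n/\varepsilon)^{O(1)}$ binary digits. We assume that $\psi$ and $\psi'$ are computable in polynomial time.

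**Definition 2.1.** A scheme *attains the exponent* $E>0$ if, for every admissible sequence and every sequence of accuracies, eventually

$$\mathbb P[\mathscr Q(\hat\beta)>\min\mathscr Q+\varepsilon\mu]\le e^{-E\Lambda}.$$

Let $c^*(E)$ be the infimum of those $c\ge1$ for which some scheme with running time $p^c(n/\varepsilon)^{O(1)}$ attains $E$.

**Definition 2.2.** The *shortest $k$-sum problem* gives $k$ lists, each of at most $N$ integer vectors in $[-d,d]^d$. It asks for $\min\|u_1+\dots+u_k\|^2$, where $u_g$ ranges over list $g$. Let $\tau_k$ be the infimum of those $c\ge1$ for which a bounded-error randomized algorithm solves it in time $N^cd^{O(1)}$.

**Remark 2.2.** For $k=2$ this is the bichromatic closest pair problem. The sequence $\tau_k$ is nondecreasing, and $\tau_k\le\min\{k,\omega\lceil k/3\rceil\}$, where $\omega$ is the matrix multiplication exponent (Lemma A.10).

We work with the rescaled loss

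$$f(\theta):=\mathscr L\big(\sqrt{2\mu/b_l}\;\theta\big)/\mu.$$

Let $\theta(T)$ minimize $f$ among vectors supported in $T$, and put $f_T=f(\theta(T))$. Call $T$ *optimal* if it minimizes $f_T+|T|$. By Lemma A.6, the fit on an optimal set is a global solution of (1.1).

## 3. Main Results

For $k\ge1$, define

$$E_k(r):=\min_{0\le\rho\le1-r}e_k(\rho,r),\qquad e_k(\rho,r):=\frac{k\,(1+(k-1)\rho)\,(1+(k-2)\rho)}{(1-\rho)\,(1-r+(k-1)\rho)}.\tag{3.1}$$

By Lemma A.8, these numbers increase strictly with $k$, and

$$E_k(r)=\frac{k}{1-r}\quad(r\le1/2),\qquad E_k(r)=4rk+O(1)\quad(r>1/2).$$

For general links we also need

$$\underline E_k:=\max\Big\{k\Big(1+\frac r\kappa\Big),\ \Big(\frac1{E_k(r)}+1-\frac1\kappa\Big)^{-1}\Big\},$$

which equals $E_k(r)$ when $\kappa=1$.

---

**Shortlist search**, with an integer $k\ge1$ and constants $M,C_0,\eta>0$.

**Step 1:** Minimize $f(\theta)+8\sqrt{M/s}\,\|\theta\|_1$ to additive accuracy $1$ over the $\ell_1$-ball allowed by (A4). Let $\hat S$ index the entries of magnitude greater than $C_0$.

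**Step 2:** Set $A=\hat S$. While some $j$ satisfies $|\partial_jf(\theta(A))|>\eta$, add one such $j$ to $A$.

**Step 3:** Among the sets $T\supseteq\hat S$ with $|T\setminus A|\le k$, find one that minimizes $f_T+|T|$. Return $\sqrt{2\mu/b_l}\,\theta(T)$.

---

**Theorem 3.1.** *Let $k\ge1$ and $0<E<\underline E_{k+1}$.*

(a) *There are constants $M,C_0,\eta$ such that, along every admissible sequence, the following eventually holds with probability at least $1-e^{-E\Lambda}$. Shortlist search returns a global solution of (1.1), using one Lasso and $O(p^k)$ unpenalized fits with $s+O(1)$ variables each. Moreover, $c^*(E)\le k$.*

(b) *For linear regression, $c^*(E)\le\tau_k$.*

**Remark 3.1.** Take Gaussian linear regression with $X^\intercal X=nI$. A given null variable improves on the oracle solution with probability $\mathbb P[\chi_1^2>2\Lambda]=e^{-(1+o(1))\Lambda}$. Thus no argument that equates the global and oracle solutions can pass $E=1$. Theorem 3.1 passes $E=2$ in time nearly linear in $p$.

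**Theorem 3.2.** *Suppose that $\psi''$ is Lipschitz. If $k\ge2$ and $E>E_k(r)\,\psi''(0)/b_l$, then $c^*(E)\ge\tau_k$.*

*This remains true if the scheme is given $\beta^{true}$ and has to work only for $W\sim N(0,\sigma^2I)$, $p>n$, and the tuning $\lambda=(\sigma/r)\sqrt{\ln p/n^{\gamma/2}}$ of [10], for any fixed rational $\gamma\in(0,1)$.*

For linear regression the two bounds meet.

**Corollary 3.1.** *For linear regression under (A1)–(A4), $c^*(E)=1$ for $E<E_2(r)$, and*

$$c^*(E)=\tau_k\qquad\text{whenever }E_k(r)<E<E_{k+1}(r).$$

**Remark 3.2.** A noise deviation of energy $E$ has probability about $e^{-E\Lambda}$, and it can bring up to $E$ false variables into the global solution. The RE condition makes it more expensive to bring in variables that forward selection does not notice. The cost of $k$ such variables is $E_k(r)$. For $r\le1/2$, uncorrelated variables are cheapest. For $r>1/2$, a positive correlation lowers the cost.

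**Corollary 3.2.** *Under (A1)–(A4), $c^*(E)\le\max\{1,E\}$ for every $E$. If $\psi''$ is Lipschitz, then the following also hold.*

(a) *$c^*(E)\to\infty$, unless there is one constant $c$ such that, for every fixed $q$, $q$-cliques in $N$-vertex graphs can be detected in randomized time $O(N^c)$. Outside that case, no polynomial-time scheme attains every $E$.*

(b) *If, for some $c_1>0$, Max-Cut on $m$ vertices has no randomized $O(2^{c_1m})$ algorithm, then $c^*(E)=\Theta(E)$ as $E\to\infty$.*

**Remark 3.3.** We do not assume the exponential time hypothesis or its strong form, whose refutations have recently been announced; see [12, 20]. The hypothesis in (b) concerns graphs of arbitrary density, for which the best bounds reported in [20] remain exponential.

Classical amplification can be ruled out under a weaker hypothesis.

**Proposition 3.1.** *Consider linear regression, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For no $\alpha>0$ is there a polynomial-time scheme whose failure probability is eventually at most $\exp(-n^\alpha\Lambda)$ on all admissible sequences. In particular, no scheme reaches every prescribed failure probability $\delta$ in time polynomial in $n,p,1/\varepsilon$ and $\ln(1/\delta)$.*

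## 4. Numerical Illustration

Table 1 evaluates (3.1); no simulation is involved.

TABLE 1. Thresholds for linear regression.

| | $E_2(r)$ | $E_3(r)$ | $E_4(r)$ |
|---|---|---|---|
| $r=1/4$ | 2.67 | 4 | 5.33 |
| $r=1/2$ | 4 | 6 | 8 |
| $r=3/4$ | 6.66 | 9.59 | 12.57 |

At $r=1/2$, for example, every exponent below $4$ is attained in time nearly linear in $p$. An exponent in $(4,6)$ is attained with a power of $p$ below $2$ if and only if $\tau_2<2$.

## 5. Conclusions

Under (A1)–(A4), the failure bound of [10] improves to $e^{-E\Lambda}$ for any fixed $E$. Under the hypotheses of Corollary 3.2(a), polynomial time allows no better order. For linear regression the trade-off is determined in terms of $\tau_k$, except at the thresholds themselves.

We do not determine the numbers $\tau_k$. When $b_u>b_l$, our upper and lower bounds do not match. Links that are only locally strongly convex, such as the logistic link, are not covered.

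## References

[1] A. Abboud, K. Lewi, R. Williams, Losing weight by gaining edges, Proc. ESA (2014).

[2] P. J. Bickel, Y. Ritov, A. B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Statist. 37 (2009), 1705–1732.

[3] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, H. Yin, Strong NP-hardness for sparse optimization with concave penalty functions, Proc. ICML (2017), 740–747.

[4] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist. 42 (2014), 819–849.

[5] L. Feng, C.-H. Zhang, Sorted concave penalized regression, arXiv:1712.09941.

[6] D. Foster, H. Karloff, J. Thaler, Variable selection is hard, Proc. COLT (2015), 696–709.

[7] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[8] A. Gupte, N. Vafa, V. Vaikuntanathan, Sparse linear regression and lattice problems, arXiv:2402.14645.

[9] A. Gupte, V. Vaikuntanathan, The fine-grained hardness of sparse linear regression, arXiv:2106.03131.

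[10] C. Hernandez, H.-Y. Lee, J. Tong, H. Liu, Fully polynomial-time randomized approximation schemes for global optimization of high-dimensional minimax concave penalized generalized linear models, J. Nonlinear Var. Anal. 8 (2024), 909–934.

[11] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, Proc. ICML (2013).

[12] K. Kutzkov, Accumulating pruning constraints: new exact polynomial-space algorithms for Max 2-SAT, arXiv:2610.39992.

[13] H. Lin, V. Mirrokni, D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[14] H. Liu, T. Yao, R. Li, Y. Ye, Folded concave penalized sparse linear regression: sparsity, statistical performance, and algorithmic theory for local solutions, Math. Program. 166 (2017), 207–240.

[15] R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903.

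[16] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010), 2807–2832.

[17] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci. 348 (2005), 357–365.

[18] C.-H. Zhang, T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, Stat. Sci. 27 (2012), 576–593.

[19] Y. Zhang, M. J. Wainwright, M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, Proc. COLT (2014), 921–948.

[20] A refutation of #ETH via ring CSPs, and its algorithmic consequences, arXiv:2612.34699.

## Appendix A. Appendix

Section A.1 proves the main results from the lemmas of Sections A.2 and A.3. Statements about admissible sequences hold for all sufficiently late members. Implied constants may depend on the fixed parameters and on $k,E,M$.

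### A.1. Proof of main results.

Put $Z=X/\sqrt n$ and $w=W/\sqrt{2nb_l\mu}$, and let $\theta^0$ be the rescaled true vector. By (A1),

$$\|Z\delta\|^2\le f(\theta+\delta)-f(\theta)-\nabla f(\theta)^\intercal\delta\le\kappa\|Z\delta\|^2,\qquad\nabla f(\theta^0)=-2Z^\intercal w.\tag{A.1}$$

Taking $J$ in (A3) to index the $s$ largest entries gives

$$\|Z\delta\|^2\ge r\|\delta\|^2\qquad\text{if }\|\delta\|_0\le4s.\tag{A.2}$$

Let $\Pi_T$ be the orthogonal projection onto the span of the columns in $T$, and define

$$\mathscr G_M:=\big\{\|w\|\le n,\ \text{ and }\ \|\Pi_Tw\|^2\le M\max\{1,|T|/(4s)\}\text{ for all }T\big\}.$$

*Proof of Theorem 3.1.* (a) Fix $M\in(E,\underline E_{k+1})$. By Lemma A.1, $\mathscr G_M$ fails with probability at most $e^{-E\Lambda}/2$. On $\mathscr G_M$, Lemma A.7 gives $\hat S=\mathscr S$. By Lemmas A.2 and A.3, $|A\setminus\mathscr S|=O(1)$, and every optimal set is among the $O(p^k)$ sets of Step 3. Lemma A.6 shows that the output is a global solution.

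It remains to bound the time. The ball in Step 1 has radius $R=n^{O(1)}$. Splitting $\theta$ into positive and negative parts gives a smooth problem on a simplex, with curvature constant $O(R^2)$ by (A.1). The Frank–Wolfe method has error at most twice this constant divided by the number of iterations [11, Theorem 1]. So Step 1 takes $p\,n^{O(1)}$ operations.

Each later fit has Hessian eigenvalues in $[2r,8\kappa s]$, so gradient descent computes it to the required accuracy in time $(n/\varepsilon)^{O(1)}$. Finite precision suffices. Errors of $\eta/2$ in Step 2 change only constants in Lemma A.3, and Step 3 needs values only to within $\varepsilon/4$. Outside $\mathscr G_M$, we stop at the time limit. Hence $c^*(E)\le k$.

(b) Here $f(\theta)=\|Z\theta-\bar y\|^2+\text{const}$, where $\bar y=Z\theta^0+w$ is observed. Put $\bar Z_j=(I-\Pi_{\mathscr S})Z_j$ and $v=(I-\Pi_{\mathscr S})\bar y$. On $\mathscr G_M$ we have $\|v\|\le n$. After the coefficients on $\mathscr S$ are eliminated, the task is to minimize

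$$\Big\|\sum_{j\notin\mathscr S}\theta_j\bar Z_j-v\Big\|^2+\|\theta_{\mathscr S^c}\|_0.$$

By Lemmas A.2 and A.3, a minimizer has entries bounded by $2\sqrt{M/r}$, and at most $k$ of its nonzero entries lie outside $A$.

Use a grid of mesh $\varepsilon'=\varepsilon/n^3$ on this range. Enumerate the grid vectors $\theta_{A\setminus\mathscr S}$ and the integers $0\le h\le k$. For each choice, form $h$ lists, each containing all $t\bar Z_j$ with $t$ in the grid and $j\notin A$. Form $k-h$ further lists containing only $0$. Add $\sum_{j\in A\setminus\mathscr S}\theta_j\bar Z_j-v$ to every vector of the first list, and round all entries to multiples of $\varepsilon'$.

After scaling and padding, these are $(n/\varepsilon)^{O(1)}$ shortest $k$-sum instances with $N=O(p/\varepsilon')$ and $d=O(n/\varepsilon')$. Discretization changes squared norms by $O(\varepsilon'n^{3/2})=o(\varepsilon)$. Charge each instance the penalty $\|\theta_{A\setminus\mathscr S}\|_0+h$. This never undercounts the nonzero entries, and it does not overcharge the rounded minimizer. The best choice is therefore $\varepsilon$-optimal.

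A minimizing tuple is recovered by repeatedly halving the lists. Repeating each call $O(\Lambda+\ln(pn/\varepsilon))$ times makes the total error probability at most $e^{-E\Lambda}/2$. Since $\Lambda=n^{O(1)}$ by (A4), we obtain $c^*(E)\le\tau_k$. □

*Proof of Theorem 3.2.* Suppose a scheme attains $E$ in time $p^c(n/\varepsilon)^{O(1)}$. We use it to solve shortest $k$-sum.

*Constants.* Put $b_0=\psi''(0)$. By continuity, there are rational $r'>r$ and $\rho\ge0$ with $q:=1-r'-\rho>0$ and $e_k(\rho,r')<Eb_l/b_0$. Set

$$L=1+(k-1)\rho,\qquad z_0^2=\frac{L(1+(k-2)\rho)}{1-\rho}.$$

Then $kz_0^2/(q+k\rho)=e_k(\rho,r')$. Choose a rational $z>z_0$ so close to $z_0$ that Lemma A.5 applies and

$$kz^2/(q+k\rho)<Eb_l/b_0.\tag{A.3}$$

Also fix a rational $\chi>0$ with $r/r'<\chi^2<1$.

*Design.* Take an instance with parameters $N,d$ and optimal value $V$. Let $\ell=d+\lceil\ln N\rceil$, which we may assume large by padding. Put $s=\ell$ and $n=\ell^C$, for a large integer $C$ depending on $\gamma$. Repeat vectors until each list has $Nn$ members. Put $p=kNn+s$, so that $p>n$ and $\ln p=O(\ell)$. Take $\lambda$ as in the statement.

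Choose $k+d+s+2$ disjoint blocks of $m=\lfloor n/(3\ell)\rfloor$ rows each. Denote the normalized indicators of all but the last block by $v_0,\dots,v_k$, $v'_1,\dots,v'_d$ and $v''_1,\dots,v''_s$. On the last block, draw independent vectors $\zeta_j$ with uniform entries $\pm m^{-1/2}$. To a member $u_j$ of list $g$, assign the column

$$U_j=\sqrt\rho\,v_0+\sqrt q\,v_g+\sqrt{r'}\,\zeta_j+\ell^{-4}\sum_{i=1}^du_{ji}v'_i.$$

Let $X=\chi\sqrt n\,[U,v''_1,\dots,v''_s]$. Let $\beta^{true}$ equal $1$ on the last $s$ columns and $0$ elsewhere.

Since $\|u_j\|^2\le\ell^3$, we have $\|U_j\|^2\le1+\ell^{-5}$, so (A1) holds. By Hoeffding's inequality, with probability $1-o(1)$,

$$\max_{i\ne j}|\langle\zeta_i,\zeta_j\rangle|=O(\sqrt{\ln p/m})\le\ell^{-10}.$$

Fix such signs. On the cone in (A3), $\|\delta\|_1^2\le16s\|\delta\|^2$. Hence

$$\|X\delta\|^2/n\ge\chi^2(r'-16s\ell^{-10})\|\delta\|^2\ge r\|\delta\|^2.$$

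Condition (A4) holds because $\Lambda\asymp n^{1-\gamma/2}\ln p$ and $\lambda\to0$.

Set $\varepsilon=\ell^{-10}$. For each $\ell$ there are finitely many such models, and those with the largest failure probability form an admissible sequence. So for large $\ell$, the scheme fails with probability at most $e^{-E\Lambda}$ on each of them, when $W\sim N(0,\sigma^2I)$.

*Shifted noise.* Define

$$w^0=\frac z{q+k\rho}\sum_{g=1}^k(\sqrt\rho\,v_0+\sqrt q\,v_g).$$

Then $\langle w^0,U_j\rangle=z$ for all $j$, and $\|w^0\|^2=kz^2/(q+k\rho)$. Run the scheme on data generated with

$$W\sim N\big(\sqrt{2nb_0\mu}\,w^0,\ \sigma^2I\big).$$

The relative entropy of this law from $N(0,\sigma^2I)$ is $\|w^0\|^2\Lambda b_0/b_l$. By (A.3) and Lemma A.9, the scheme still succeeds with probability $1-o(1)$.

*Recovering $V$.* The list columns and the true columns use disjoint rows. Thus $\mathscr Q=\mathscr Q_1+\mathscr Q_2$ separates, where $\mathscr Q_1$ involves only the list coefficients and $\mathscr Q_1(0)=0$. Evaluating $\mathscr Q_1$ at a successful output gives $\min\mathscr Q_1/\mu$ to within $\varepsilon$.

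Write the list coefficients as $\sqrt{2\mu/b_0}\,\theta/\chi$, and let $F(\theta)$ be the loss part of $\mathscr Q_1/\mu$. By Lemma A.6,

$$\min\mathscr Q_1/\mu=\min_\theta\,[F(\theta)+\|\theta\|_0].$$

Since $\|w^0\|=O(1)$, Lemma A.1 and the triangle inequality show that the projection bounds in $\mathscr G_M$ hold with probability $1-o(1)$, for some constant $M$. By Lemma A.2, which uses only these bounds, every minimizer has $\|\theta\|_1=O(1)$.

On such vectors, the linear predictors on the list rows are $O(\sqrt{\mu\ell})$. As $\psi''$ is Lipschitz, replacing $\psi$ by its quadratic Taylor polynomial at $0$ changes $F$ by $O(\sqrt{\mu\ell})$. With probability $1-o(1)$, the centered part of the noise contributes $O(\sqrt{\ln p/\Lambda})$ uniformly. Both errors are $O(\ell^{-10})$ when $C$ is large. With $F^0$ as in Lemma A.5, we obtain

$$F(\theta)=F^0(\theta)+\Psi(\theta)+O(\ell^{-10}),\qquad\Psi(\theta)=\ell^{-8}\Big\|\sum_j\theta_ju_j\Big\|^2=O(\ell^{-5}).$$

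The constant gap in Lemma A.5 now forces the optimal support $T$ to contain exactly one column from each list. On such a support,

$$F^0(\theta)+k\ge F^*+r'\|\theta-(z/L)\mathbf 1_T\|^2,$$

with equality at $(z/L)\mathbf 1_T$. Also, $\Psi$ is $O(\ell^{-5})$-Lipschitz on bounded subsets of this support. Since $r'x^2-O(\ell^{-5})x\ge-O(\ell^{-10})$, it follows that

$$\min\mathscr Q_1/\mu=F^*+\ell^{-8}(z/L)^2V+O(\ell^{-10}).$$

The integer $V$ is recovered by rounding.

The data can be generated to the required number of digits, with total variation error $o(1)$, in time $p\,\ell^{O(1)}$. The whole procedure takes time $N^c\ell^{O(1)}$. Hence $\tau_k\le c$. □

*Proof of Corollary 3.1.* Here $\underline E_{k+1}=E_{k+1}(r)$ and $\psi''(0)=b_l$. Combine Theorems 3.1 and 3.2, noting that $\tau_1=1$. □

*Proof of Corollary 3.2.* The upper bound is Theorem 3.1(a) with $k=\max\{1,\lfloor E\rfloor\}$. Since $E_k(r)\le k/(1-r)$, Theorem 3.2 gives $c^*(E)\ge\tau_k$ whenever $k<E(1-r)/\kappa$. Both claims now follow from Lemma A.10. □

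*Proof of Proposition 3.1.* Computing the independence number of a cubic graph is NP-hard [7]. Take such a graph with $m$ vertices, adjacency matrix $H$ and edge–vertex incidence matrix $B$. Put $\xi=m^{-2}$. Stack $\sqrt{1-3\xi}\,I_m$ above $\sqrt\xi\,B$ to obtain columns $Z_1,\dots,Z_m$ with Gram matrix $I+\xi H$.

Add $s=m$ orthonormal true columns on new rows, with true coefficients $1$. Pad with zero rows to $n=m^C$, where $C$ is large enough that $n^\alpha\ge3m$. Take $X=\sqrt n\,Z$, and take $\lambda$ as in Theorem 3.2. For large $m$ and $C$, these models are admissible.

Shift $w$ by the vector that equals $\sqrt{(1+\xi)/(1-3\xi)}$ on the first $m$ rows and $0$ elsewhere. The relative entropy is at most $2m\Lambda$. By Lemma A.9, the supposed scheme still succeeds with probability $1-o(1)$.

With probability $1-o(1)$, we also have $\langle w,Z_j\rangle=\sqrt{1+\xi}+O(\xi^2)$ for all $j\le m$. Since $\|H\|\le3$, a vertex set $T$ spanning $e(T)$ edges has value

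$$|T|-w^\intercal Z_T(I+\xi H_{TT})^{-1}Z_T^\intercal w=-\xi\,(|T|-2e(T))+O(\xi/m).$$

The maximum of $|T|-2e(T)$ is the independence number. Running the scheme with $\varepsilon=m^{-3}$ and evaluating this block of the objective therefore determines that number. The last claim follows by taking $\ln(1/\delta)=n^\alpha\Lambda=n^{O(1)}$. □

### A.2. Central lemmas and their proofs.

**Lemma A.1.** *If $M>E$, then $\mathbb P[\mathscr G_M^c]\le e^{-E\Lambda}/2$.*

*Proof.* By (A2), $\mathbb P[|\langle w,v\rangle|\ge t]\le2e^{-t^2\Lambda}$ for unit $v$. Choose $\iota\in(0,1)$ with $M':=(1-\iota)^2M>E$. The unit sphere of a subspace of dimension at most $j$ has an $\iota$-net of size at most $(3/\iota)^j$. So the projection bounds fail with probability at most

$$\sum_{j\ge1}2(3p/\iota)^j\exp\big(-M'\Lambda\max\{1,j/(4s)\}\big)\le e^{-(M'-o(1))\Lambda},$$

because $s\ln p=o(\Lambda)$. Finally, $\mathbb P[\|w\|>n]\le2ne^{-n\Lambda}$, and $n\ge s\to\infty$. □

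**Lemma A.2.** *On $\mathscr G_M$, the following hold.*

(a) *If $J\supseteq\mathscr S$ and $|J|\le4s$, then $f(\theta^0)-M\le f_J\le f(\theta^0)$ and $\|\theta(J)-\theta^0\|\le2\sqrt{M/r}$.*

(b) *Every optimal $T$ contains $\mathscr S$ and satisfies $|T\setminus\mathscr S|\le M$.*

*Proof.* For any $J$, put $\delta=\theta(J)-\theta^0$. By (A.1),

$$f_J-f(\theta^0)\ge\|Z\delta\|^2-2\|\Pi_{J\cup\mathscr S}w\|\,\|Z\delta\|\ge-\|\Pi_{J\cup\mathscr S}w\|^2.\tag{A.4}$$

Together with (A.2), this gives (a).

For optimal $J=T$, the left side of (A.4) is at most $s-|T|$. Hence

$$|T|-s\le M\max\{1,(|T|+s)/(4s)\}.$$

Once $M\le2s$, this excludes $|T|>3s$, and so $|T|\le s+M$. Let $m=|\mathscr S\setminus T|$. The first inequality in (A.4) gives $\|Z\delta\|^2\le4M+2m$. By (A.2), $\|Z\delta\|^2\ge rm\min_{\mathscr S}|\theta_j^0|^2$. The minimum tends to infinity, so $m=0$. □

**Lemma A.3.** *Let $M<\underline E_{k+1}$, and let $\eta$ be a sufficiently small constant. On $\mathscr G_M$, Step 2 started from $\mathscr S$ adds at most $4\kappa M/\eta^2$ indices, and every optimal $T$ satisfies $|T\setminus A|\le k$.*

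*Proof.* The first claim is the usual progress argument for greedy selection [16]. Each addition lowers $f_A$ by more than $\eta^2/(4\kappa)$. By Lemma A.2(a), the total decrease is at most $M$ while $|A|\le4s$. Since $s\to\infty$, the claim follows, and $|A\cup T|\le4s$.

Put $B=T\cap A$, $H=T\setminus A$, $h=|H|\le M$ and $v=Z\theta(A)$. Suppose that $h\ge k+1$. For $B\subseteq J\subseteq T$, define

$$\Phi_J=f_J-f_A,\qquad D_J=\|(I-\Pi_J)v\|^2.$$

Lemma A.2 and the optimality of $T$ give

$$\Phi_J\le M,\qquad\Phi_J-\Phi_T\ge|T\setminus J|.\tag{A.5}$$

Let $\theta$ be supported in $T$, and put $x=\|Z\theta-v\|$. By (A.2), $x^2\ge r\|\theta_H\|^2$. The gradient at $\theta(A)$ vanishes on $A$, and its other entries are bounded by $\eta$. With $\eta'=\eta\sqrt{M/r}$, the linear term in (A.1) at $\theta(A)$ therefore has magnitude at most $\eta'x\le\eta'(1+x^2)$. Thus

$$(1-\eta')x^2-\eta'\le f(\theta)-f_A\le(\kappa+\eta')x^2+\eta'.\tag{A.6}$$

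*First bound.* Setting the entry $\theta(T)_j$ to zero raises $f$ by at most $\kappa\theta(T)_j^2$. By optimality, $\theta(T)_j^2\ge1/\kappa$ for $j\in T$. Then (A.6) gives $\Phi_T\ge rh/\kappa-O(\eta)$. By (A.5),

$$M\ge\Phi_B\ge(k+1)(1+r/\kappa)-O(\eta).\tag{A.7}$$

*Second bound.* Minimize (A.6) over vectors supported in $J$. Since $\Phi_J\le M$, we get

$$\Phi_J/\kappa-O(\eta)\le D_J\le\Phi_J+O(\eta).$$

By (A.5), for $J\ne T$,

$$D_J-D_T\ge\alpha|T\setminus J|,\qquad\alpha:=1-(1-1/\kappa)M-O(\eta).$$

If $\alpha>0$, apply Lemma A.4 to $u_j=(I-\Pi_B)Z_j$ for $j\in H$, with target $\bar v=(I-\Pi_B)v$. Its first hypothesis follows from (A.2), since $\sum_jx_ju_j-t\bar v=Z\delta$ for some $\delta$ supported in $A\cup H$ with $\delta_H=x$. We obtain

$$M+O(\eta)\ge D_B\ge\alpha E_h(r)\ge\alpha E_{k+1}(r).\tag{A.8}$$

The outer inequality is trivial when $\alpha\le0$.

The constants in $O(\eta)$ depend only on $M,r,\kappa$. Since $M<\underline E_{k+1}$, either (A.7) or (A.8) is false for small $\eta$. Hence $h\le k$. □

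The next lemma is the source of formula (3.1).

**Lemma A.4.** *Let $\alpha>0$, and let $u_1,\dots,u_h$ have norm at most $1$. Suppose that*

(i) *$\|\sum_jx_ju_j-tv\|^2\ge r\|x\|^2$ for all $x\in\mathbb R^h$ and $t\in\mathbb R$;*

(ii) *deleting any $i$ of the $u_j$ increases the squared distance from $v$ to their span by at least $\alpha i$.*

*Then $\|v\|^2\ge\alpha E_h(r)$.*

*Proof.* Rescale $v$ so that $\alpha=1$. Let $G\succeq rI$ be the Gram matrix of the $u_j$. Let $x$ be the least squares coefficients of $v$, and put $g=x^\intercal Gx$.

Deleting all the vectors shows that $g\ge h$. Deleting $u_j$ alone costs $x_j^2/(G^{-1})_{jj}$, so $\|x\|^2\ge\operatorname{tr}G^{-1}$.

Put $L=g/\|x\|^2$. Taking $t=g/\|v\|^2$ in (i) gives $g-g^2/\|v\|^2\ge rg/L$. Hence $L>r$ and

$$\|v\|^2\ge\frac{gL}{L-r}=\frac{L^2\|x\|^2}{L-r}.\tag{A.9}$$

If $L\le1$, the right side is at least $h/(1-r)=e_h(0,r)$, and we are done.

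Otherwise $h\ge2$, and $L=1+(h-1)\rho$ with $\rho>0$. Extend $o_1=x/\|x\|$ to an orthonormal basis $o_1,\dots,o_h$. Since $\operatorname{tr}G\le h$, the numbers $o_i^\intercal Go_i$ for $i\ge2$ have average at most $1-\rho$. Each is at least $r$, so $\rho\le1-r$. Using $o^\intercal G^{-1}o\ge1/(o^\intercal Go)$ and convexity,

$$\operatorname{tr}G^{-1}\ge\frac1L+\frac{h-1}{1-\rho}=\frac{h(1+(h-2)\rho)}{L(1-\rho)}.$$

Substitution in (A.9) gives $\|v\|^2\ge e_h(\rho,r)\ge E_h(r)$. □

**Lemma A.5.** *Take $r',\rho,q,L,z_0$ from the proof of Theorem 3.2, and let*

$$F^0(\theta)=\rho\Big(\sum_j\theta_j\Big)^2+q\sum_{g=1}^k\Big(\sum_{j\in\text{list }g}\theta_j\Big)^2+r'\|\theta\|^2-2z\sum_j\theta_j.$$

*Define the value of $T$ as $|T|$ plus the minimum of $F^0$ over vectors supported in $T$. Suppose that $z>z_0$ is sufficiently close to $z_0$. Then every $T$ with exactly one index from each list has value $F^*:=k-kz^2/L$, attained at $(z/L)\mathbf 1_T$. The value of every other $T$ exceeds $F^*$ by at least a positive constant independent of the list sizes.*

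*Proof.* Suppose $T$ has $n_g$ indices in list $g$. By the Sherman–Morrison formula, its value is $|T|-z^2\varphi(h_T)$, where

$$\varphi(x)=\frac x{1+\rho x},\qquad h_T=\sum_g\frac{n_g}{r'+qn_g}.$$

When all $n_g=1$, the matrix of the quadratic form has row sums $L$. This gives the stated minimizer and value.

The function $x\mapsto x/(r'+qx)$ is increasing and strictly concave. Its first two increments on the integers are $\Delta_1=1/(1-\rho)$ and some $\Delta_2\in(0,\Delta_1)$. Direct calculation gives

$$\varphi(k\Delta_1)-\varphi((k-1)\Delta_1)=z_0^{-2}.$$

The function $\varphi$ is increasing and concave, so outside $[(k-1)\Delta_1,k\Delta_1]$ it lies on or below the line through these two points. Take $1<z^2/z_0^2<\Delta_1/\Delta_2$, and let $j=|T|$.

- If $j<k$, then $h_T\le j\Delta_1$. The excess over $F^*$ is at least $(k-j)(z^2/z_0^2-1)$.
- If $j>k$, then $h_T\le k\Delta_1+(j-k)\Delta_2$. The excess is at least $(j-k)\big(1-z^2\Delta_2/(z_0^2\Delta_1)\big)$.
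- If $j=k$ and some list is missed, then $h_T\le(k-1)\Delta_1+\Delta_2<k\Delta_1$. The excess is again at least a positive constant. □

### A.3. Additional lemmas.

**Lemma A.6.** *Under (A1), $\min\mathscr Q=\mu\min_T(f_T+|T|)$, and the fit on an optimal set minimizes $\mathscr Q$.*

*Proof.* This is the observation behind [10, Lemma A.1]. We always have $\mathscr Q\le\mathscr L+\mu\|\cdot\|_0$. Since $ab_u<1$, the function $\mathscr Q$ is concave in each coordinate on $[0,a\lambda]$ and on $[-a\lambda,0]$. Coordinates inside these intervals can therefore be moved to endpoints, one at a time, without increasing $\mathscr Q$. At the resulting point the inequality is an equality. □

**Lemma A.7.** *There is $C_0=C_0(M,r)$ such that Step 1 returns $\hat S=\mathscr S$ on $\mathscr G_M$.*

*Proof.* Put $\nu=\sqrt{M/s}$. Starting from $J=\emptyset$, add an index $j$ while $|\langle Z_j,w-\Pi_Jw\rangle|>\nu$. Each addition raises $\|\Pi_Jw\|^2$ by more than $M/s$, so the process stops with $|J|<s$. Hence

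$$\langle w,Z\delta\rangle\le\sqrt M\,\|Z\delta\|+\nu\|\delta\|_1\qquad\text{for all }\delta.$$

Let $\delta$ be the estimation error in Step 1. As in [2], comparison with $\theta^0$ gives

$$\tfrac12\|Z\delta\|^2+6\nu\|\delta_{\mathscr S^c}\|_1\le10\nu\|\delta_{\mathscr S}\|_1+2M+1.$$

If $8\nu\|\delta_{\mathscr S}\|_1\ge2M+1$, then $\delta$ lies in the cone of (A3), and $\|\delta\|\le36\sqrt M/r$.

Otherwise $\|Z\delta\|=O(1)$ and $\|\delta\|_1=O(\sqrt s)$. We use Maurey's sampling argument, as in [15]. Let $\hat\delta$ be the average of $4s$ independent vectors, each equal to $\|\delta\|_1\operatorname{sign}(\delta_j)$ times the $j$th coordinate vector with probability $|\delta_j|/\|\delta\|_1$. By (A.2),

$$r\|\delta\|^2\le r\,\mathbb E\|\hat\delta\|^2\le\mathbb E\|Z\hat\delta\|^2\le\|Z\delta\|^2+\|\delta\|_1^2/(4s)=O(1).$$

So $\|\delta\|\le C_0$ in both cases. By (A4), eventually $\min_{\mathscr S}|\theta_j^0|>2C_0$. □

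**Lemma A.8.** *$E_k(r)$ increases strictly with $k$, and $k(1+r)\le E_k(r)\le k/(1-r)$. The upper bound is an equality for $r\le1/2$. For $r>1/2$, $E_k(r)=4rk+O(1)$.*

*Proof.* For $0\le\rho\le1-r$, the factor $k/(1-r+(k-1)\rho)$ is nondecreasing in $k$, strictly so if $\rho<1-r$. The other two factors in the numerator of (3.1) are nondecreasing, strictly so if $\rho>0$. This proves monotonicity. Taking $\rho=0$ gives the upper bound.

With $L=1+(k-1)\rho$,

$$e_k(\rho,r)=\frac{kL^2}{L-r}\Big(1+\frac{(k-1)\rho^2}{L(1-\rho)}\Big).$$

On $L\ge1$, the minimum of $L^2/(L-r)$ is $1/(1-r)$ if $r\le1/2$, and $4r$ otherwise. Both values are at least $1+r$. For $r>1/2$ and large $k$, the choice $\rho=(2r-1)/(k-1)$ gives $4rk+O(1)$. □

**Lemma A.9.** *Let $\mathbb P$ and $\mathbb P'$ be Gaussian laws with covariance $\sigma^2I$ and relative entropy $K$. Suppose that $t\to\infty$ and $K\le(1-c)t$ for a fixed $c>0$. If a randomized algorithm fails with probability at most $e^{-t}$ under $\mathbb P$, then it fails with probability $o(1)$ under $\mathbb P'$.*

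*Proof.* This is the standard change of measure. Under $\mathbb P'$, the variable $\ln(d\mathbb P'/d\mathbb P)$ has mean $K$ and variance $2K$. By Chebyshev's inequality, it exceeds $(1-c/2)t$ with probability $O(1/t)$. Failure on the complementary event has $\mathbb P'$-probability at most $e^{-ct/2}$. □

**Lemma A.10.** *The sequence $\tau_k$ is nondecreasing, and $\tau_k\le\min\{k,\omega\lceil k/3\rceil\}$. For every $c>\tau_k$, the following hold with randomized algorithms.*

(a) *If $k=\binom q2$, then $q$-cliques in $N$-vertex graphs can be detected in time $O(N^{2c})$.*

(b) *Max-Cut on $m$ vertices can be solved in time $O(2^{cm/k})$.*

*Proof.* These reductions are standard; compare [1, 17]. Appending the list $\{0\}$ proves monotonicity, and enumeration gives $\tau_k\le k$.

For the other upper bound, merge the lists into three lists of partial sums $x,y,z$. Then $\|x+y+z\|^2$ is the sum of the integers $\|x\|^2+2\langle x,y\rangle$, $\|y\|^2+2\langle y,z\rangle$ and $\|z\|^2+2\langle z,x\rangle$. For each of their $d^{O(1)}$ possible joint values, test for a triangle by one matrix product.

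(a) For each pair of positions in the clique, list all ordered pairs of adjacent vertices. Whenever two lists share a position, add one coordinate for each bit of the vertex name at that position. The first list carries the bit, the second carries its negative, and all other lists carry $0$. A zero sum exists exactly when there is a $q$-clique. The lists have at most $N^2$ members, and $d=O(\ln N)$.

(b) Divide the vertices into $k$ nearly equal parts. For each $\pm1$ labeling of a part, list the vector indexed by edges whose entry is the sum of the labels of the endpoints in that part. The squared norm of a sum is four times the number of uncut edges. Here $N\le2^{\lceil m/k\rceil}$ and $d=O(m^2)$. □
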